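# The Limits of Renegotiation: Lasting Peace with Stochastic Armaments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taylor (2024) shows that no division of resources fixed before a shock to armaments can guarantee peace once uncertainty $a$ exceeds a critical level $a_{crit}$. This paper asks how far that limit moves when the division can be reset in every round, still before that round's shock. Shocks are i.i.d., continuous and bounded, $\delta$ is the discount factor between rounds, and every history-dependent self-enforcing treaty is allowed. If $\delta\le 1/2$, the limit does not move. If $\delta>1/2$ it does, but the tolerable spread of war payoffs grows by at most the factor $2\delta$, which is sharp over shock distributions.

For $\delta<1/2$ and shock densities bounded above and away from zero, we find two regimes just above $a_{crit}$. If neither group is tempted by a risky offer in the one-shot game, in a sense we define, no treaty lowers the per-round risk of war below its one-shot minimum. The longest expected peace is then of order $1/(a-a_{crit})$. If some group is tempted at $a_{crit}$, the longest expected peace is $\exp\big((\kappa+o(1))\log^2(a-a_{crit})\big)$, where $1/\kappa=2\log((1-\delta)/\delta)$. Both regimes occur with uniform shocks.

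## 1 Introduction

A peace agreement is signed before its parties know how strong they will be. Taylor (2024) isolates this problem in a one-shot game. A government divides resources, the rebels' arms receive a shock, and either group may then fight. She finds a critical level of uncertainty above which every division risks war. She also finds that a government may prefer a risky division when a safe one exists. She attributes conflict in part to the lack of renegotiation.

Suppose that the groups can return to the table, but that talks take time, so the terms in force always predate the latest shock. A group that turns out to be strong cannot be paid today, but it can be promised better terms tomorrow. We ask two questions: how much more uncertainty can such promises absorb, and how long can they postpone war when they cannot rule it out?

To answer them, we repeat Taylor's game with i.i.d. shocks and a discount factor $\delta$ between rounds. A treaty may use the entire history, lotteries and deliberate wars. We require only that no group ever expects less from it than from fighting.

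Our first result concerns guaranteed peace. For $\delta\le1/2$, the critical level is exactly the one-shot level. For $\delta>1/2$, it is exceeded under every continuous shock distribution, but the spread of war payoffs that can be tolerated grows by at most the factor $2\delta$. No smaller factor works for all distributions. Promises achieve so little because honouring one means setting lopsided terms, which the other group may attack when the next shock arrives.

Our main results concern uncertainty just above the critical level, for $\delta<1/2$ and densities bounded above and away from zero. Here the value of renegotiation depends on a property of the one-shot game. Roughly, a group is *tempted* if, as proposer, it would prefer some risky offer that is not too small to the safe one. If neither group is tempted, no treaty in any round carries less risk than the safest one-shot division. If some group is tempted at the critical level, the discounted probability of war can be made smaller than every power of the excess uncertainty. We find its logarithmic asymptotics, including the constant, by matching a construction to a lower bound for all treaties.

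Thus the willingness to gamble, which causes avoidable wars in the one-shot game, is what allows renegotiation to postpone unavoidable ones. With Taylor's uniform shocks, evenly matched groups fall in the first regime and sufficiently unequal groups fall in the second.

*Literature Review:* The closest work is Taylor (2024), whose game is the case $\delta=0$. Fluctuating power causes conflict in Acemoglu and Robinson (2000), Fearon (2004) and Powell (2004). Bas and Schub (2017) and Little and Paine (2024) study richer random shifts in power. In the standard models of this kind, offers respond to current strength, and peace fails because current resources are too small. That mechanism appears here only in Remark 1. Our theorems are driven by the lag between terms and shocks.

Compensating a party through its continuation payoff is the central idea of self-enforcing contracts (Thomas and Worrall 1988, Kocherlakota 1996), where transfers may also depend on the current state. Hall and Lazear (1984) study the inefficient quits and layoffs caused by a wage set in advance. Yared (2010) and Li and Matouschek (2013) obtain escalating conflict from private information, which is absent here.

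Our methods use the recursive view of Abreu, Pearce and Stacchetti (1990), and we bound payoffs by half-spaces in the spirit of Fudenberg and Levine (1994). The additional step is an inequality linking half-spaces of very different slopes, which controls very small probabilities of war. To our knowledge, the factor $2\delta$, the two regimes and the squared-logarithm law are new.

Section 2 sets out the model. Section 3.1 treats guaranteed peace and Section 3.2 the duration of peace. Section 4 concludes, and Appendix A contains the proofs.

## 2 Model

### 2.1 Model Description

*Set Up:* A government $G$ and rebels $R$ share one unit of resources in each round $t=0,1,\dots$. We write $i$ for either group and $j$ for its opponent. Both are risk neutral and discount by $\delta\in(0,1)$. Their arms in round $t$ are $y_G$ and $y_R+\epsilon_t$, where $\epsilon_t=aZ_t$. The $Z_t$ are i.i.d. and atomless with support $[-1,1]$, and $a>0$ measures *uncertainty*.

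*Timing:* Each round has three steps.

1. Shares $x^G_t,x^R_t\ge0$ with $x^G_t+x^R_t=1$ are set.
2. The shock $\epsilon_t$ is publicly observed.
3. Each group accepts or fights. If both accept, they consume their shares and play continues. Otherwise war ends the game.

*War:* The winner receives $\alpha\in(1/2,1)$ in this and every later round, so war costs $c=1-\alpha$. Let $\sigma(z)=1/(1+e^{-z})$. In per-round units, the war payoffs are
$$w^R_t=\alpha\,\sigma(y_R+\epsilon_t-y_G),\qquad w^G_t=\alpha-w^R_t .$$
The payoff $w^i$ has support $[\underline w^i,\overline w^i]$. The *spread* $S=\overline w^i-\underline w^i$ is the same for both groups. Their largest claims exceed the available resources by
$$\eta=\overline w^G+\overline w^R-1=S-c .$$
The spread has a positive derivative in $a$ and rises from $0$ to $\alpha$. Let $a_{crit}$ solve $S=c$. A fixed division is acceptable after every shock exactly when $\eta\le 0$, that is, when $a\le a_{crit}$. This is the threshold in Taylor's Theorem 1.

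*Treaties:* Let $(\mathcal H_t)$ be a filtration, where $\mathcal H_t$ describes everything that happens before the shock in round $t$, including lotteries. The shock $\epsilon_t$ is independent of $\mathcal H_t$ and is $\mathcal H_{t+1}$-measurable. A *treaty* consists of such a filtration, $\mathcal H_t$-measurable shares, and a date of war $T\in\{0,1,\dots,\infty\}$ with $\{T\ge t\}\in\mathcal H_t$. On $\{T\ge t\}$, define
$$U^i_t=\mathbb E\Big[(1-\delta)\sum_{\tau=t}^{T-1}\delta^{\tau-t}x^i_\tau+\delta^{T-t}w^i_T\;\Big|\;\mathcal H_t,\epsilon_t\Big],\qquad Q_t=\mathbb E[\delta^{T-t}\mid\mathcal H_t,\epsilon_t],$$
with $\delta^\infty=0$. Then $U^G_t+U^R_t=1-cQ_t$. The values before the shock are $v^i_t=\mathbb E[U^i_t\mid \mathcal H_t]$ and $q_t=\mathbb E[Q_t\mid\mathcal H_t]$.

**Definition 1.** A treaty is *self-enforcing* if $U^i_t\ge w^i_t$ almost surely on $\{T\ge t\}$, for both groups and all $t$. It *guarantees peace* if, in addition, $T=\infty$ almost surely.

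Over all self-enforcing treaties, let
$$Q^*(a)=\inf\mathbb E[\delta^T],\qquad N^*(a)=\sup\mathbb E[T].$$
These are the least discounted probability of war and the longest expected peace. The supremum of total welfare is $1-cQ^*$.

### 2.2 Discussion

Like Taylor's Theorem 1, our results concern what agreements can achieve, and not which agreement the government likes best. A group can always secure its war payoff by fighting. Hence any equilibrium of any public procedure for setting shares induces a self-enforcing treaty, and our lower bounds apply to it.

Conversely, the treaties we construct are subgame-perfect outcomes when the government proposes the shares and public lotteries are available. Any departure from the treaty is met by both groups fighting, which neither can prevent alone.

A small $\delta$ can be read as slow diplomacy. The condition $\delta\le1/2$ says that the terms currently in force carry at least as much weight as all later terms together.

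## 3 Results

### 3.1 Renegotiation Can at Most Double the Tolerable Spread

For $a\le a_{crit}$, a constant division guarantees peace. Our first theorem shows how much further a treaty can go.

**Theorem 1.**

1. *If $S>\max\{1,2\delta\}\,c$, then $Q^*>0$ and $N^*<\infty$, so every self-enforcing treaty ends in war almost surely. In particular, for $\delta\le1/2$, peace can be guaranteed if and only if $a\le a_{crit}$.*
2. *If $\delta>1/2$, then for every distribution of $Z$, peace can be guaranteed for all $a$ in some interval beyond $a_{crit}$.*
3. *If $\delta>1/2$ and $c<S<2\delta c$, then peace can be guaranteed for some distribution of $Z$ with a positive continuous density.*

To see where the bound comes from, suppose that peace is guaranteed. Let $A$ and $B$ be the essential supremum and infimum of $v^R_t$ over all rounds and histories. Each rebel share $x$ must survive shocks near both extremes, so
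$$(1-\delta)x+\delta A\ge\overline w^R,\qquad (1-\delta)x+\delta B\le 1-\overline w^G .$$
Values are averages of future shares. The first inequality therefore holds with $B$ in place of $x$, and the second with $A$ in place of $x$. Subtracting gives
$$(2\delta-1)(A-B)\ge\eta .$$
A wider range of promises adds $\delta(A-B)$ of flexibility, but delivering those promises uses up $(1-\delta)(A-B)$. Since $0\le A-B\le c$, the bound on $S$ follows.

**Remark 1.** For a fixed distribution and a fixed $a>a_{crit}$, peace cannot be guaranteed when $\delta$ is close enough to one. Shares are non-negative, and group $i$ can wait to fight until $w^i_t\ge\overline w^i-\eta/4$. As $\delta\to1$ the cost of waiting vanishes, and the two groups' claims add up to at least $1+\eta/2$ in the limit. This is the logic of Powell (2004). Any gain in Theorem 1 thus occurs at intermediate patience.

### 3.2 The Temptation to Risk War and the Duration of Peace

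From now on $\delta<1/2$, so war is certain to come when $a>a_{crit}$. We ask how long it can be put off. Our benchmark is the least probability of war in the one-shot game,
$$P_1(a)=1-\max_x\ \mathbb P\,[\,x-c\le w^R\le x\,].$$
For asymptotic statements we use the following condition, which uniform shocks satisfy.

**Assumption 1.** $Z$ has a density that is bounded above and away from zero on $[-1,1]$.

Under Assumption 1, both $\eta$ and $P_1(a)$ are of order $a-a_{crit}$ as $a\downarrow a_{crit}$.

Suppose that group $i$ offers the share $z$ to its opponent in the one-shot game. Its expected gain over certain war is $g_i(z;c)$, where
$$g_i(z;r)=\mathbb E\big[(r-z+w^j)^+\,\mathbf 1\{w^j\le z\}\big].$$
Define also the reference shares
$$\theta^i=\mathbb E w^i+\frac cS\,(\overline w^i-\mathbb E w^i).$$
They sum to one, and at $a_{crit}$ they form the unique safe division.

**Definition 2.** For $a\ge a_{crit}$, group $i$ is *tempted* if $g_i(z;S)>g_i(\overline w^j;S)$ for some $z>\delta\theta^j$.

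At $a_{crit}$ we have $S=c$, so the inequality says that group $i$ strictly prefers a risky offer to the safe one. This is the preference studied in Taylor's Theorem 2, applied to either group. The restriction $z>\delta\theta^j$ ensures that the offer can be made using the current round's share alone.

#### 3.2.1 Without Temptation, Renegotiation Does Not Lower the Risk of War

**Theorem 2.** *Suppose that $\delta<1/2$, that $a>a_{crit}$, and that neither group is tempted. Under every self-enforcing treaty and in every round,*
$$\mathbb P[\,T=t\mid\mathcal H_t\,]\ge P_1(a)\quad\text{almost surely on }\{T\ge t\}.$$
*If Assumption 1 also holds, then $Q^*$ and $1/N^*$ are of exact order $a-a_{crit}$ as $a\downarrow a_{crit}$ through values at which neither group is tempted.*

A promise of generous terms exposes its recipient to attack. For a group that is not tempted, this exposure cancels the benefit of the larger share. No promise can then be worth more than the reference share, and the treaty has nothing with which to buy off a strong group.

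#### 3.2.2 With Temptation, War Becomes Very Rare

**Theorem 3.** *Suppose that $\delta<1/2$ and that Assumption 1 holds. Put*
$$\kappa=\frac1{2\log\frac{1-\delta}{\delta}},\qquad L=\log\frac1{a-a_{crit}},$$
*and let $a\downarrow a_{crit}$.*

1. *In all cases, $Q^*\ge e^{-(\kappa+o(1))L^2}$ and $N^*\le e^{(\kappa+o(1))L^2}$.*
2. *If some group is tempted at $a_{crit}$, both bounds are attained:*
$$\log(1/Q^*)\sim\log N^*\sim\kappa L^2 .$$

The treaty behind part 2 is a ladder of concessions. It starts with terms tilted very slightly towards one group. If the other group draws a shock so extreme that it might fight, it is promised a tilt in its own favour. The current tilt has weight $1-\delta$ and the promise has weight $\delta$, so the new tilt must be about $(1-\delta)/\delta$ times larger. Each further reversal multiplies the tilt again, while quiet rounds occasionally reset it.

War occurs only at the top of the ladder, after about $L/\log\frac{1-\delta}\delta$ reversals. Each reversal has probability proportional to the current tilt, and the product of these probabilities is about $e^{-\kappa L^2}$. The last promise cannot be backed by a larger one. It is honoured by letting the tempted group make its risky offer.

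Part 1 shows that no other use of history, lotteries or deliberate war improves the constant.

#### 3.2.3 Uniform Shocks

Under Taylor's specification, the regime depends on the arms gap $d=|y_G-y_R|$.

**Corollary 1.** *Let $Z$ be uniform and $\delta<1/2$. There is a unique gap $d^*>0$ at which $2\alpha\,a_{crit}\,\sigma'(a_{crit}-d)=1-\alpha$, where $a_{crit}$ is evaluated at that gap.*

1. *If $d>d^*$, the stronger group is tempted at $a_{crit}$, so $\log N^*\sim\kappa L^2$.*
2. *If $d=0$, neither group is tempted at any $a>a_{crit}$, so Theorem 2 applies at every such $a$.*
3. *If $\alpha\ge0.7$ and $d<d^*$, neither group is tempted for $a$ slightly above $a_{crit}$, so $N^*$ is of order $1/(a-a_{crit})$.*

For $\alpha\ge0.7$ this covers every gap except $d^*$. At $\alpha=0.7$, the value in Taylor's Figure 2, numerical solution gives $d^*\approx0.33$. The regime changes when the stronger group would win about 58% of wars fought without a shock.

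#### 3.2.4 Policy Implications

In this model, slow talks cannot replace measures that reduce uncertainty: for $\delta\le1/2$, peace is guaranteed only if $a\le a_{crit}$. Near that level, such talks can still greatly lengthen peace when one group is tempted. The treaties that do so let an untested concession lapse and answer a tested one with a larger concession to the other side. Growing swings in the terms of a settlement are therefore consistent with its working as designed.

## 4 Conclusion

We have determined how far renegotiation with a lag can improve Taylor's threshold under i.i.d. shocks. It gives no improvement for $\delta\le1/2$ and at most a factor $2\delta$ in the spread otherwise. For $\delta<1/2$ and under Assumption 1, the least discounted probability of war just above the threshold is linear in the excess uncertainty when neither group is tempted. It follows a squared-logarithm law when some group is tempted at the threshold.

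We have not determined the rate in the borderline case where no group is tempted at $a_{crit}$ but one is tempted arbitrarily close above it. The rates for $\delta\ge1/2$ and the government's preferred treaty also remain open.

## A Appendix

### A.1 Proofs for Section 3.1

Fix a self-enforcing treaty. In Lemma 1 and its proof, symbols without a superscript refer to the rebels, and statements about round $t$ hold almost surely on $\{T\ge t\}$. The two participation constraints give
$$w_t\le U_t\le w_t+c,\qquad\text{and hence}\qquad 0\le\mathbb Ew\le v_t\le\mathbb Ew+c\le1 .\tag{1}$$

For $\lambda\ge0$, let $A(\lambda)$ be the least constant with $v_t-\lambda q_t\le A(\lambda)$ for all $t$. Let $B(\lambda)$ be the greatest constant with $v_t+\lambda q_t\ge B(\lambda)$ for all $t$. Put $D=A-B$. By (1), $A(\lambda)\ge-\lambda$ and $B(\lambda)\le1+\lambda$. Taking expectations at $t=0$ and using (1) again,
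$$-2\lambda\,\mathbb E[\delta^T]\le D(\lambda)\le c .\tag{2}$$
A negative value of $D$ therefore gives a lower bound on the probability of war.

For $s>0$, let $\pi(s)=\min_i\mathbb P[w^i\ge\overline w^i-s]$, which is positive.

**Lemma 1.** *If $s>0$, $\mu,\nu\ge1/(1-\delta)$ and $\lambda\ge\nu+\mu/\pi(s)$, then*
$$D(\lambda)\le2s-\eta+\delta D(\mu)+\delta D(\nu).$$

*Proof.* For any $\mu\ge1/(1-\delta)$,
$$U_t\pm\mu Q_t=\mathbb E\Big[\mathbf 1_{T=t}(w_t\pm\mu)+\mathbf 1_{T>t}\big((1-\delta)x_t+\delta(v_{t+1}\pm\mu q_{t+1})\big)\Bigm|\mathcal H_t,\epsilon_t\Big].$$
The terms for $T=t$ satisfy
$$w_t-\mu\le-\delta\mu\le(1-\delta)x_t+\delta A(\mu),\qquad w_t+\mu\ge1+\delta\mu\ge(1-\delta)x_t+\delta B(\mu).$$
The terms for $T>t$ satisfy the same outer bounds by the definitions of $A$ and $B$. Hence
$$U_t\le(1-\delta)x_t+\delta A(\mu)+\mu Q_t,\tag{3}$$
$$U_t\ge(1-\delta)x_t+\delta B(\mu)-\mu Q_t,\tag{4}$$
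and likewise with $\nu$ in place of $\mu$.

Given $\mathcal H_t$, the event $\{w_t\le\underline w+s\}$ has probability at least $\pi(s)$. The conditional mean of $Q_t$ on this event is thus at most $q_t/\pi(s)$. Averaging (4) over the event and using (1),
$$(1-\delta)x_t\le\underline w+s+c-\delta B(\mu)+\mu q_t/\pi(s).$$
Averaging (3), with $\nu$, over all shocks gives $v_t\le(1-\delta)x_t+\delta A(\nu)+\nu q_t$. Together these yield
$$A(\lambda)\le\underline w+c+s+\delta A(\nu)-\delta B(\mu).$$

Similarly, averaging (3) over $\{w_t\ge\overline w-s\}$ gives
$$(1-\delta)x_t\ge\overline w-s-\delta A(\mu)-\mu q_t/\pi(s).$$
Averaging (4), with $\nu$, over all shocks then yields
$$B(\lambda)\ge\overline w-s+\delta B(\nu)-\delta A(\mu).$$
Subtract the two bounds and use $\overline w-\underline w-c=\eta$. ∎

**Lemma 2.** *If $Q^*>0$, then $N^*\le1/((1-\delta)Q^*)$.*

*Proof.* Whenever $\mathbb P[T\ge t]>0$, the continuation from round $t$, conditional on $\{T\ge t\}$, is a self-enforcing treaty. So $\mathbb E[\delta^{T-t}\mathbf 1_{T\ge t}]\ge Q^*\,\mathbb P[T\ge t]$. Summing over $t\ge0$ gives $1/(1-\delta)\ge Q^*(\mathbb E[T]+1)$. ∎

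#### A.1.1 Proof of Theorem 1

*Part 1.* The hypothesis says that $\eta>(2\delta-1)^+c$. Choose $s>0$ such that $\zeta=\eta-2s-(2\delta-1)^+c$ is positive. Define
$$\lambda_k=\frac{(1+1/\pi(s))^k}{1-\delta},\qquad b_0=c,\qquad b_{k+1}=2s-\eta+2\delta b_k .$$
By (2) and Lemma 1 with $\mu=\nu=\lambda_k$, induction gives $D(\lambda_k)\le b_k$. While $0\le b_k\le c$, we have $b_{k+1}\le b_k-\zeta$. So $b_k<0$ for some $k$ that does not depend on the treaty. Then (2) gives $Q^*\ge-b_k/(2\lambda_k)>0$, and Lemma 2 gives $N^*<\infty$.

*A treaty for parts 2 and 3.* Let $\eta>0$ and $\Delta\in(0,c]$. Define low shares
$$l^i=\overline w^i-(\Delta+\eta)/2>0,$$
so that $l^G+l^R=1-\Delta\ge\alpha$. The treaty has two states and no war. In state $i$, group $i$ is favoured and receives $l^i+\Delta$, while $j$ receives $l^j$. The next state is $j$ if $w^j>l^j$, and $i$ otherwise.

Let $\chi=\max_j\mathbb P[w^j>l^j]$. Each group's value is always at least its low share. The favoured group's excess $V$ over its low share therefore satisfies $V\ge(1-\delta)\Delta+\delta(1-\chi)V$. Suppose that
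$$\delta\Delta\,\frac{1-\delta}{1-\delta+\delta\chi}\ge\frac{\Delta+\eta}2 .\tag{5}$$
Then the group that will be favoured next round receives at least its largest war payoff.

The other group receives at least its low share, and this covers its war payoff. Without a switch, $w^j\le l^j$ by definition. With a switch, $w^i<\alpha-l^j\le l^i$. So (5) implies that peace is guaranteed.

*Part 2.* Take $\Delta=2\eta/(2\delta-1)$, which is at most $c$ for small $\eta$. The right side of (5) is then $\Delta(2\delta+1)/4$, and $(2\delta+1)/4<\delta$. As $a\downarrow a_{crit}$ we have $\chi\to0$, because $Z$ is atomless. Hence (5) holds for all $a$ close enough to $a_{crit}$.

*Part 3.* Choose $\Delta<c$ with $\eta<(2\delta-1)\Delta$, so that (5) holds for small $\chi$. Since $l^G+l^R>\alpha$, the values of $Z$ with $w^G\le l^G$ and $w^R\le l^R$ form an interval of positive length. Choose a positive continuous density with enough of its mass on that interval. ∎

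### A.2 Proofs for Section 3.2

Under Assumption 1, there are constants $0<f_-\le f_+$ that bound the density of each $w^i$ on its support, for all $a$ near $a_{crit}$. Also $\eta/(a-a_{crit})$ has a positive limit, so $\ell=\log(1/\eta)$ satisfies $\ell\sim L$. The payoffs $\overline w^i$ stay bounded away from $0$ and $1$, so shares close to them are feasible.

#### A.2.1 Proof of Theorem 2

*The lower bound.* We have $g_i(\overline w^j;S)=\mathbb Ew^j-\underline w^j=\overline w^i-\mathbb Ew^i$. Since $c\le S$, we also have $(c-y)^+\le(c/S)(S-y)^+$ for $y\ge0$. As $i$ is not tempted and $g_i$ is continuous in $z$,
$$g_i(z;c)\le\frac cS\,g_i(z;S)\le\theta^i-\mathbb Ew^i\qquad\text{for all }z\ge\delta\theta^j.\tag{6}$$

Fix a self-enforcing treaty. Let $A_i$ be the least number, no smaller than $\theta^i$, such that $v^i_t\le A_i$ almost surely on $\{T\ge t\}$ for all $t$. Put $\xi=A_G+A_R-1\ge0$. In round $t$, define the $\mathcal H_t$-measurable quantities
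$$z^i=(1-\delta)x^i_t+\delta A_i\ge\delta\theta^i,\qquad\text{so that}\qquad z^G+z^R=1+\delta\xi .$$
Participation and the definition of $A_i$ give
$$0\le U^i_t-w^i_t\le\mathbb P[T>t\mid\mathcal H_t,\epsilon_t]\,(z^i-w^i_t).$$
Peace in round $t$ therefore requires both $w^G_t\le z^G$ and $w^R_t\le z^R$. Since $z^i-w^i_t=c-z^j+w^j_t+\delta\xi$, it follows that
$$U^i_t-w^i_t\le(c-z^j+w^j_t)^+\,\mathbf 1\{w^j_t\le z^j\}+\delta\xi .$$

Averaging over the shock and using (6), we obtain $v^i_t\le\theta^i+\delta\xi$. Hence $A_i\le\theta^i+\delta\xi$ for both groups, and adding gives $\xi\le2\delta\xi$. As $\delta<1/2$, this forces $\xi=0$.

Peace in round $t$ thus requires $z^R-c\le w^R_t\le z^R$. Given $\mathcal H_t$, this event has probability at most $1-P_1(a)$, which proves the first claim. It follows that $Q^*\ge P_1$ and $N^*\le1/P_1$. Under Assumption 1, $P_1\ge f_-\eta$.

*A matching treaty.* Let $y=\eta/(1-2\delta)$ and $K=1+4f_+$. There are two states. In state $i$, the shares are
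$$x^i=\overline w^i-y,\qquad x^j=\overline w^j+y-\eta .$$
War occurs if $w^i>\overline w^i-2y$. The state switches to $j$ if $w^j>\overline w^j-Ky$. These events are disjoint for small $\eta$. If neither occurs, the state stays at $i$.

The risk of war per round is at most $2f_+y$, so $q_t\le4f_+y$. Each group's shares are within $y$ of its largest war payoff. Hence its values, and its payoffs from peace, are within $Ky$ of that payoff. So $j$ accepts when the state stays. When it switches, $i$ accepts because $w^i<\underline w^i+Ky\le\overline w^i-Ky$ for small $\eta$.

Let $\overline w^i+u$ be the value of group $i$ in state $i$. War and switching have total probability $O(\eta)$, and in both events $i$ receives $\overline w^i+O(\eta)$. Therefore $u=-(1-\delta)y+\delta u+O(\eta^2)$, and so $u=-y+O(\eta^2)$. This holds for each group in its own state.

When the state stays, $i$ receives $\overline w^i-y+O(\eta^2)\ge\overline w^i-2y\ge w^i$. When it switches, $j$ receives
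$$\overline w^j+(1-\delta)(y-\eta)-\delta y+O(\eta^2)=\overline w^j+\delta\eta+O(\eta^2)\ge\overline w^j .$$
The treaty is thus self-enforcing for small $\eta$. It gives $Q^*=O(\eta)$ and $1/N^*=O(\eta)$. ∎

#### A.2.2 Proof of Theorem 3, Part 1

Fix $b>0$ with $b^2<1/\kappa$. Then $\delta(1+e^{b^2/2})<1$, so we may fix $\zeta$ strictly between these two numbers. For a self-enforcing treaty and $y\ge0$, put
$$\Phi(y)=D(e^y)+\frac\eta{1-2\delta}.$$
By (2) and $c+\eta\le1$, we have $\Phi\le1/(1-2\delta)$. We claim that
$$\Phi(y)\le Ce^{-b\sqrt y}\qquad\text{for all }y\ge0,\tag{7}$$
with $C$ independent of the treaty and of $a$ near $a_{crit}$.

Given $y$, set
$$s=e^{-b\sqrt y},\qquad y'=y-\log2,\qquad y''=y-b\sqrt y+\log(f_-/2).$$
As $y\to\infty$, we have $\sqrt y-\sqrt{y'}\to0$ and $\sqrt y-\sqrt{y''}\to b/2$. So there is $y_*$ such that, for all $y\ge y_*$, we have $s\le c$, both $y'$ and $y''$ lie in $[\log2,\,y-\log2]$, and
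$$\delta e^{-b\sqrt{y'}}+\delta e^{-b\sqrt{y''}}\le\zeta e^{-b\sqrt y}.$$

For such $y$ we have $\pi(s)\ge f_-s$, and so $e^y\ge e^{y'}+e^{y''}/\pi(s)$. Since $1/(1-\delta)\le2$, Lemma 1 applies with $\nu=e^{y'}$ and $\mu=e^{y''}$. The terms in $\eta$ cancel, leaving
$$\Phi(y)\le2e^{-b\sqrt y}+\delta\Phi(y')+\delta\Phi(y'').$$

Take $C=\max\{e^{b\sqrt{y_*}}/(1-2\delta),\ 2/(1-\zeta)\}$. Then (7) holds on $[0,y_*]$. If $y>y_*$ and (7) holds on $[0,y-\log2]$, the last two displays give
$$\Phi(y)\le(2+\zeta C)e^{-b\sqrt y}\le Ce^{-b\sqrt y}.$$
Induction in steps of $\log2$ proves (7).

Now take $y=b^{-2}\log^2(2C/\eta)$. Then $\Phi(y)\le\eta/2$, so $D(e^y)\le-\eta/2$. By (2),
$$Q^*\ge\frac\eta4\exp\big(-b^{-2}\log^2(2C/\eta)\big).$$
Thus $\limsup\,\ell^{-2}\log(1/Q^*)\le b^{-2}$. Letting $b^2\uparrow1/\kappa$ proves the bound on $Q^*$, and Lemma 2 gives the bound on $N^*$. ∎

#### A.2.3 Proof of Theorem 3, Part 2

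Fix $M>(1-\delta)/\delta$, and then fix $\rho>0$ with $\delta(1-3\rho)M>1-\delta$. Put $y_k=\eta\ell M^k$, and let $n$ be the largest integer with $y_n\le1/\ell$. Then $n\sim\ell/\log M$ and $y_0=o(y_n)$. Uniformly in $0\le k\le n$, we have $\eta=o(y_k)$ and $y_k=o(1)$. All $o(1)$ terms below are uniform in $k$ as $a\downarrow a_{crit}$.

*Step 1: the gamble.* Let $I$ be a group that is tempted at $a_{crit}$, and let $J$ be its opponent. At $a_{crit}$ we have $\theta^J=\overline w^J$, and $g_I(\cdot\,;c)$ is non-increasing above $\overline w^J$. So some offer $z\in(\delta\overline w^J,\overline w^J)$ gives $I$ a one-shot payoff greater than $\overline w^I$. This offer also satisfies $1-z>\overline w^I$. Since the shock is atomless, there are $z'<z$ and $\gamma>0$ with
$$\mathbb E\big[(1-z)\mathbf 1\{w^J\le z'\}+w^I\mathbf 1\{w^J>z'\}\big]>\overline w^I+2\gamma .\tag{8}$$
With $z$, $z'$ and $\gamma$ fixed, these strict inequalities persist for $a$ near $a_{crit}$.

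*Step 2: the treaty.* Label the rungs $0,\dots,n$ alternately with the two groups, so that rung $n$ has label $I$. A rung *favours* the group that labels it. Play starts on rung $0$, and lotteries are drawn between rounds.

- On a rung $k<n$ favouring $i$, there is no war, and the shares are $x^i=\overline w^i+y_k$ and $x^j=\overline w^j-y_k-\eta$. A *challenge* occurs if $w^j>\overline w^j-2y_k$. Its probability is $\chi_k\le2f_+y_k$. After a challenge, play moves to rung $k+1$. Otherwise it resets to rung $0$ with probability $\rho$ and stays with probability $1-\rho$.
- Rung $n$ is a lottery that takes no time. It leads to the gamble state with probability $y_n/\gamma$, and to rung $0$ otherwise.
- In the gamble state, $x^J=(z-\delta\overline w^J)/(1-\delta)\in(0,1)$. War occurs if $w^J>z'$. Otherwise play returns to rung $0$.

*Step 3: values.* Let $\overline w^i+u^i_k$ be the value of group $i$ on rung $k$. For either group and $k<n$,
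$$u^i_k=(1-\delta)(x^i-\overline w^i)+\delta\Big[\chi_ku^i_{k+1}+(1-\chi_k)\big((1-\rho)u^i_k+\rho u^i_0\big)\Big].\tag{9}$$
Let $W$ be the largest value of $|u^i_k|/y_k$ over both groups and all $k<n$. All payoffs lie in $[0,1]$, so $|u^i_n|\le(1/\gamma+W)y_n$. Since $\chi_k=o(1)$, equation (9) gives
$$W\le(1-\delta)(1+o(1))+o(1)\,(1/\gamma+W)+\delta W .$$
Hence $W\le1+o(1)$. In particular, every $u^i_k$ with $k\le n$ is $o(1)$.

In the gamble state, peace therefore gives $J$ the payoff $z+o(1)$ and gives $I$ the payoff $1-z+o(1)$. By (8), the value of this state to $I$ is at least $\overline w^I+\gamma$. So $u^I_n\ge y_n-Wy_0=(1-o(1))y_n$.

If a rung $k<n$ favours $i$, then (9) and the bound on $W$ give
$$(1-\delta)u^i_k\ge(1-\delta)y_k-\delta(2\rho+o(1))y_k.$$
As $\delta<1-\delta$, we conclude that for small $\eta$,
$$u^i_k\ge(1-3\rho)y_k\qquad\text{whenever rung }k\le n\text{ favours }i.\tag{10}$$

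*Step 4: participation.* Where war is prescribed, participation holds with equality. Where peace is prescribed in the gamble state, it holds because $z>z'$ and $1-z>\overline w^I$, both with fixed margins. Now consider a rung $k<n$ favouring $i$.

Without a challenge, $i$ receives at least $\overline w^i+(1-\delta-\delta W)y_k$, which exceeds $\overline w^i$ because $\delta<1/2$. Group $j$ receives at least $\overline w^j-(1+o(1))y_k\ge\overline w^j-2y_k\ge w^j$.

With a challenge, $i$ receives $\overline w^i+o(1)$, while $w^i<\underline w^i+2y_k=\overline w^i-S+o(1)$. Rung $k+1$ favours $j$, so by (10) group $j$ receives at least
$$\overline w^j-(1-\delta)(y_k+\eta)+\delta(1-3\rho)My_k .$$
This is at least $\overline w^j$, by the choice of $\rho$ and because $\eta=o(y_k)$. The treaty is therefore self-enforcing for small $\eta$.

*Step 5: the probability of war.* From a rung $1\le k<n$, the probability of moving up before a reset is
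$$\frac{\chi_k}{\chi_k+(1-\chi_k)\rho}\le\frac{\chi_k}{\rho}.$$
Say that a *full climb* starts in round $t$ if a challenge occurs on rung $0$ in that round and play then reaches rung $n$ without a reset. We have $y_k\le M^{k-n}/\ell$. Once $\ell\ge2f_+/\rho$, the probability that a full climb starts in any given round is therefore at most
$$\prod_{k=0}^{n-1}\frac{2f_+y_k}\rho\le M^{-n(n+1)/2}=:r .$$

War must be preceded by a full climb that started in an earlier round. Hence $\mathbb E[\delta^T]\le r/(1-\delta)$ and $\mathbb P[T\le t]\le tr$. The second bound gives
$$\mathbb E[T]\ge\sum_{t\ge0}(1-tr)^+\ge\frac1{2r}.$$
Finally, $\log(1/r)\sim\ell^2/(2\log M)$. Letting $M\downarrow(1-\delta)/\delta$ and combining with part 1 completes the proof. ∎

#### A.2.4 Proof of Corollary 1

*A test for temptation.* Let $H$ and $h$ be the distribution function and density of the opponent's normalised war payoff $(w^j-\underline w^j)/S$. Integration by parts gives, for $s\in[0,1]$,
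$$\frac{g_i(\underline w^j+Ss;S)-g_i(\overline w^j;S)}S=\Psi(s):=H(s)-1+\int_s^1H .$$
Offers outside the support do no better than $\overline w^j$. So $i$ is not tempted if $\Psi\le0$.

Also $\Psi(1)=0$ and $\Psi'(1)=h(1)-1$. If $h(1)<1$, offers just below $\overline w^j$ are profitable. They exceed $\delta\theta^j$ because $\theta^j\le\overline w^j$, so $i$ is tempted.

*The shape of the distribution.* Put $\omega=S/\alpha$ and $\phi(p)=1/(p(1-p))$. Under uniform shocks, a group's probability of winning ranges over an interval $[u,u+\omega]$ with density proportional to $\phi$. Its normalised density is thus $h_u(s)\propto\phi(u+\omega s)$.

Let $u_0=(1-\omega)/2$. The weaker group has $u=\sigma(-a-d)\le u_0$, and the stronger group has $u\ge u_0$. Since $\log\phi$ is strictly convex, for fixed $\omega$ the ratio $h_{u'}/h_u$ is strictly increasing whenever $u'>u$. So $H_u$, and with it $\Psi$, decreases pointwise in $u$, while $h_u(1)$ strictly increases.

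*Part 2.* The density $h_{u_0}$ is symmetric about $1/2$ and increasing on $[1/2,1]$. For $s\ge1/2$, convexity gives $H(s)\le s$, and $\int_s^1H\le1-s$. For $s\le1/2$, both $H(s)$ and $\int_s^1H$ are at most $1/2$. Hence $\Psi\le0$, which proves part 2. By monotonicity in $u$, a group facing a stronger opponent is never tempted either.

*Part 1.* At $a_{crit}$, the width $\omega=c/\alpha$ does not depend on $d$. The weaker group's $u$ solves
$$\sigma^{-1}(u)+\sigma^{-1}(u+\omega)=-2d,$$
so it falls continuously from $u_0$ to $0$ as $d$ rises from $0$ to $\infty$. We have $h_{u_0}(1)>1$. As $u\to0$, $h_u(1)\to0$ because $\int_u^{u+\omega}\phi$ diverges. Thus
$$h_u(1)=\frac{c}{2\alpha\,a_{crit}\,\sigma'(a_{crit}-d)}$$
equals one at a unique $d^*>0$. For $d>d^*$ it is less than one, and the stronger group is tempted.

*Part 3.* Only the stronger group needs checking. If $\alpha\ge0.7$, then $\omega\le3/7$ at $a_{crit}$. For $d<d^*$ and $a$ near $a_{crit}$, continuity gives $\omega^2<1/5$ and $h(1)>1$, where $h$ is the weaker group's normalised density. That group wins with probability $p\le(1+\omega)/2$, so
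$$\frac{h'}h=\frac{\omega(2p-1)}{p(1-p)}\le\frac{4\omega^2}{1-\omega^2}<1 .$$
Hence $\Psi''=h'-h<0$. Since $\Psi'(1)>0$, the function $\Psi$ is increasing, and so $\Psi\le\Psi(1)=0$. ∎
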